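# A short proof of Sadygov's second order necessary condition in nondifferentiable programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Sadygov obtained a second order necessary condition for extremal problems in Banach spaces with a convex set constraint, a regular equality constraint having a second order expansion, and functionals having nonsmooth second order upper estimates. We prove his theorem, under its original hypotheses, by Lyusternik's iteration and one separation of a point from an open convex set. For nonzero critical directions pointing into the interior of the constraint set, his solvability hypothesis is not needed. For the zero direction it cannot in general be omitted.*

**Keywords.** second order necessary condition, sublinear function, cone, separation theorem.

**Mathematics Subject Classification (2020):** 49K27 · 90C46 · 90C48

## 1 Introduction

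Second order necessary conditions refine Lagrange's principle. For a critical direction, they provide multipliers for which the second order term of the Lagrange function is nonnegative. Smooth problems are treated in the books [1], [3], and general schemes that admit nonsmooth data are developed in [2], [6], [9]. The main result of Sadygov's paper [11, Theorem 4.2] is a condition of this kind in which the functionals are only estimated from above at the minimum point. In this work we give a short proof of that result, restated below as Theorem 4.2.

In the existing arguments, most of the work lies in producing the multipliers. The proof in [11] first establishes a first order rule by a theorem of the alternative. It then uses the continuity of a marginal function, formulas for the subdifferentials of a marginal function and of a maximum, Hörmander's theorem, and a minimizer of an auxiliary minimax problem. The schemes of [2], [9] separate several sets of second order variations by a lemma of Dubovitskii–Milyutin type. To apply them here, one must also compute the support functions of those sets and deal with the case in which one of them is empty.

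The proof below needs none of these steps. We use the strict epigraphs of the sublinear terms, which are always nonempty cones, in place of their sublevel sets, and we keep the value of the equality constraint as a coordinate. One separation then gives inequality (4.5), whose individual terms are the assertions of the theorem. The only results taken without proof are the open mapping and Hahn–Banach theorems.

The tools are classical, and our contribution is their arrangement. Lemma 3.1 and its proof are due to Lyusternik [7] and Graves [5]. Corrected parabolic arcs are used in [1], [2], [11]. Separation in a product of copies of the space is a standard way to prove the Dubovitskii–Milyutin lemma [4]. First order rules are derived from Newton's iteration and separation in [8]. For the smooth counterpart of Theorem 4.1, see [3, Proposition 3.53] and [12, Section 4].

## 2 Higher order Lipschitz conditions at a point

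Let $X$ and $Y$ be real Banach spaces, let $B$ be the closed unit ball of $X$, and put $I=\{0,1,\dots,m\}$. Sums and maxima over $i$ are taken over $I$. For a convex set $C\subset X$ and $x_0\in C$, put

$$T_C(x_0)=\operatorname{cl}\bigcup_{\tau>0}\tau(C-x_0),\qquad N_C(x_0)=\{x^*\in X^*: x^*\le 0\text{ on }T_C(x_0)\}.$$

For a continuous sublinear function $\varphi:X\to\mathbb R$, put $\partial\varphi(0)=\{p\in X^*:p\le\varphi\}$.

We use the following facts (see [10, Chapters 2 and 3]).

*Open mapping theorem.* A continuous linear surjection $\Lambda$ between Banach spaces is open. In particular, there is $c>0$ such that every $y$ equals $\Lambda x$ for some $x$ with $\|x\|\le c\|y\|$.

*Hahn–Banach theorem.* If a nonempty open convex subset of a normed space does not contain $0$, then some continuous linear functional is strictly positive on it. Also, $\partial\varphi(0)\neq\emptyset$ for every continuous sublinear $\varphi$.

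We recall the terminology of [11]. Let $K,\delta>0$. A function $f$ is *$\varphi-(\beta,\delta)$ locally semi-Lipschitz* at $x_0$, and a mapping $F$ is *$G-(\beta,\delta)$ locally Lipschitz* at $x_0$, if respectively

$$f(x_0+x)-f(x_0)-\varphi(x)\le K\|x\|^\beta,\qquad \|F(x_0+x)-F(x_0)-G(x)\|\le K\|x\|^\beta$$

for $x\in\delta B$. A mapping $V$ is *$(1,2,1,\delta,o(2))$ locally Lipschitz* at zero if

$$\|V(x+z)-V(x)\|\le K\|z\|(\|x\|+\|z\|)+o(\|x\|^2),\qquad x,z\in\delta B. \tag{2.1}$$

If such a $V$ is positively homogeneous of degree 2, then it is continuous on $X$. Indeed, for any $x,z\in X$, apply (2.1) to $tx,tz$, divide by $t^2$ and let $t\downarrow0$. This gives $\|V(x+z)-V(x)\|\le K\|z\|(\|x\|+\|z\|)$.

## 3 On solutions of the equality constraint

**Lemma 3.1** (Lyusternik, Graves) *Let $F$ map a neighbourhood of $0\in X$ into $Y$, with $F(0)=0$. Suppose that $F$ is strictly differentiable at $0$ and that $\Lambda=F'(0)$ is surjective. Then there is $c>0$ such that for every $z$ near $0$ there is $\bar z$ with $F(\bar z)=0$ and $\|\bar z-z\|\le2c\|F(z)\|$.*

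**Proof.** Take $c$ from the open mapping theorem. By strict differentiability, there is $\varepsilon>0$ such that

$$\|F(x')-F(x)-\Lambda(x'-x)\|\le\frac{\|x'-x\|}{2c},\qquad x,x'\in\varepsilon B. \tag{3.1}$$

Thus $F$ is continuous on $\varepsilon B$, and $\|z\|+2c\|F(z)\|\le\varepsilon$ for $z$ near $0$. Put $z_0=z$ and $z_{n+1}=z_n+d_n$, where $\Lambda d_n=-F(z_n)$ and $\|d_n\|\le c\|F(z_n)\|$. Induction using (3.1) gives

$$\|z_n-z\|\le2c(1-2^{-n})\|F(z)\|,\qquad z_n\in\varepsilon B,\qquad \|F(z_n)\|\le2^{-n}\|F(z)\|.$$

Hence $\sum\|d_n\|<\infty$, and $\bar z=\lim z_n$ has the required properties. ∎

## 4 The second order necessary condition

Let $f_i$, $i\in I$, be real functions and $F$ a mapping into $Y$, all defined near a point $x_0\in C\subset X$. Consider the problem

$$f_0(x)\to\min,\qquad f_j(x)\le0\ \ (j=1,\dots,m),\qquad F(x)=0,\qquad x\in C. \tag{4.1}$$

We work with the following conditions.

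**(A1)** $C$ is convex, $f_i(x_0)=0$ for $i\in I$, $F(x_0)=0$, $F$ is strictly differentiable at $x_0$, and $\Lambda=F'(x_0)$ is surjective.

**(A2)** As $x\to0$,

$$f_i(x_0+x)\le\varphi_i^1(x)+\varphi_i^2(x)+o(\|x\|^2),\qquad F(x_0+x)=\Lambda x+S(x)+o(\|x\|^2).$$

Here $\varphi_i^1,\varphi_i^2:X\to\mathbb R$ are continuous, the $\varphi_i^1$ are sublinear, and the $\varphi_i^2$ and $S:X\to Y$ are positively homogeneous of degree 2.

**(A3)** $\max_i f_i(x)\ge0$ for all $x\in C$ near $x_0$ with $F(x)=0$.

Call $h\in X$ *critical* if $\Lambda h=0$ and $\varphi_i^1(h)\le0$ for all $i\in I$. Let $\mathcal M$ be the set of multipliers $(\lambda,p,y^*,x^*)$ satisfying

$$\lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad p_i\in\partial\varphi_i^1(0),\quad y^*\in Y^*,\quad x^*\in N_C(x_0),\quad\sum_i\lambda_ip_i+\Lambda^*y^*+x^*=0.$$

**Theorem 4.1** *Suppose that (A1)–(A3) hold and that $x_0+e\in\operatorname{int}C$ for some $e\in\operatorname{Ker}\Lambda$. If $h$ is critical and $x_0+\sigma h\in C$ for some $\sigma>0$, then some element of $\mathcal M$ satisfies*

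$$\sum_i\lambda_i\varphi_i^2(h)+\langle y^*,S(h)\rangle\ge0. \tag{4.2}$$

**Proof.** We may assume that $x_0=0$. Put

$$a_i=\varphi_i^2(h),\qquad b=S(h),\qquad U=\bigcup_{\tau>0}\tau\operatorname{int}C.$$

The set $U$ is an open convex cone. Its closure is $T_C(0)$, because the nonempty interior of the convex set $C$ is dense in $C$.

*Step 1.* We show that

$$\xi\in U,\quad\Lambda\xi+b=0\quad\Longrightarrow\quad\max_i\big(\varphi_i^1(\xi)+a_i\big)\ge0. \tag{4.3}$$

For such $\xi$, strict differentiability, (A2) and $\Lambda h=0$ give, as $t\downarrow0$,

$$F(th+t^2\xi)=F(th)+t^2\Lambda\xi+o(t^2)=t^2(b+\Lambda\xi)+o(t^2)=o(t^2).$$

By Lemma 3.1 there are $\xi_t\to\xi$ such that $x_t=th+t^2\xi_t$ satisfies $F(x_t)=0$. Choose $\tau>0$ with $\tau\xi\in\operatorname{int}C$. For small $t$, the point $x_t$ is a convex combination of the points $0$, $\sigma h$, $\tau\xi_t$ of $C$, so $x_t\in C$. Moreover, $\varphi_i^1(x_t)\le t^2\varphi_i^1(\xi_t)$, since $\varphi_i^1$ is sublinear and $h$ is critical. By (A3) and (A2),

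$$0\le t^{-2}\max_i f_i(x_t)\le\max_i\big(\varphi_i^1(\xi_t)+\varphi_i^2(h+t\xi_t)\big)+o(1).$$

Letting $t\downarrow0$ proves (4.3).

*Step 2.* Let $\xi\in X$ and the pairs $(u_i,s_i)\in X\times\mathbb R$ range independently over the nonempty open convex cones given by

$$\xi\in U,\qquad s_i>\varphi_i^1(u_i)\quad(i\in I). \tag{4.4}$$

Consider the continuous affine map that sends these variables to

$$\big((\xi-u_i)_{i\in I},\ (s_i+a_i)_{i\in I},\ \Lambda\xi+b\big)\in X^{m+1}\times\mathbb R^{m+1}\times Y.$$

On the whole space this map is surjective, because $\Lambda$ is, and hence it is open. So the image of the set (4.4) is open and convex. By (4.3), the image does not contain $0$. Therefore some continuous linear functional $((q_i),(\lambda_i),y^*)$ is strictly positive on it. After regrouping, this says that on the set (4.4)

$$\Big\langle\sum_iq_i+\Lambda^*y^*,\ \xi\Big\rangle+\sum_i\big(\lambda_is_i-\langle q_i,u_i\rangle\big)+\Big(\sum_i\lambda_ia_i+\langle y^*,b\rangle\Big)>0. \tag{4.5}$$

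Each of the $m+2$ linear terms is nonnegative on its own cone, since otherwise multiplying its variable by a large number would violate (4.5). The constant term is nonnegative as well, as we see by scaling all the variables towards zero. We obtain three conclusions.

- The first term gives $x^*:=-\sum_iq_i-\Lambda^*y^*\in N_C(0)$.
- The middle terms give $\lambda_i\ge0$ (take $u_i=0$, $s_i=1$) and $q_i\le\lambda_i\varphi_i^1$ (let $s_i\downarrow\varphi_i^1(u_i)$). In particular, $q_i=0$ if $\lambda_i=0$.
- The constant term gives (4.2).

It remains to normalize. Choose $\xi_0$ with $\Lambda\xi_0=-b$. For large $k$ the point $\xi=k(e+\xi_0/k)$ lies in $U$, and $\Lambda\xi+b=0$. If all $\lambda_i$ were zero, then all $q_i$ would be zero, and (4.5) at this $\xi$ would read $0>0$. We may therefore scale the functional so that $\sum_i\lambda_i=1$. Put $p_i=q_i/\lambda_i$ if $\lambda_i>0$, and take any $p_i\in\partial\varphi_i^1(0)$ otherwise. Then $(\lambda,p,y^*,x^*)\in\mathcal M$. ∎

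We now state the theorem of [11]. Let $H$ consist of $0$ and all critical $h$ such that $x_0+\sigma h\in\operatorname{int}C$ for some $\sigma>0$. This is the set $H$ of [11]. For $(a,y)\in\mathbb R^{m+1}\times Y$, put

$$g_{(a,y)}(x)=\begin{cases}\max_i\big(\varphi_i^1(x)+a_i\big),&x\in T_C(x_0),\ \Lambda x+y=0,\\+\infty,&\text{otherwise,}\end{cases}$$

and let $g^*_{(a,y)}$ be its Fenchel conjugate. The condition $\partial g^*_{(a,y)}(0)\ne\emptyset$ is used in [11] to express that $g_{(a,y)}$ attains its infimum. We need only the consequence that $\inf g_{(a,y)}=-g^*_{(a,y)}(0)$ is finite.

**Theorem 4.2** (Sadygov [11, Theorem 4.2]) *Let $x_0$ be a local minimum point in problem (4.1), with $C$ convex and $f_i(x_0)=0$ for $i\in I$. Let $F$ be strictly differentiable at $x_0$, with $\Lambda=F'(x_0)$ surjective, and let $\beta>2$. Suppose that:*

1. *each $f_i$ is $(\varphi_i^1+\varphi_i^2)-(\beta,\delta)$ locally semi-Lipschitz at $x_0$, and $F$ is $(\Lambda+S)-(\beta,\delta)$ locally Lipschitz at $x_0$;*
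2. *the $\varphi_i^1:X\to\mathbb R$ are continuous and sublinear, while the $\varphi_i^2:X\to\mathbb R$ and $S:X\to Y$ are positively homogeneous of degree 2 and $(1,2,1,\delta,o(2))$ locally Lipschitz at zero;*
3. *$\partial g^*_{(a,y)}(0)\ne\emptyset$ for all $(a,y)\in\mathbb R^{m+1}\times Y$;*
4. *$\operatorname{int}T_C(x_0)\cap\operatorname{Ker}\Lambda\ne\emptyset$.*

*Then for every $h\in H$*

$$E(h):=\sup\Big\{\sum_i\lambda_i\varphi_i^2(h)+\langle y^*,S(h)\rangle:\ (\lambda,p,y^*,x^*)\in\mathcal M\Big\}\ge0.$$

**Proof.** Condition (A1) is assumed. Condition (A2) follows from $\beta>2$ and the continuity noted after (2.1). Condition (A3) holds because a point $x\in C$ with $F(x)=0$ and $\max_if_i(x)<0$ is feasible and has $f_0(x)<f_0(x_0)$.

If $h\ne0$, choose $\sigma>0$ with $x_0+\sigma h\in\operatorname{int}C$ and apply Theorem 4.1 with $e=\sigma h$.

For $h=0$ we must show that $\mathcal M\ne\emptyset$. By hypothesis 3, the positively homogeneous function $g_{(0,0)}$ is bounded below, and so it is nonnegative. Hence (A1)–(A3) remain true when

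$$(x_0,\ C,\ f_i,\ F,\ \varphi_i^2,\ S)\quad\text{is replaced by}\quad(0,\ T_C(x_0),\ \varphi_i^1,\ \Lambda,\ 0,\ 0).$$

This replacement does not change $\mathcal M$, and hypothesis 4 supplies the vector $e$ for the new data. Theorem 4.1 with $h=0$ gives $\mathcal M\ne\emptyset$. ∎

## 5 On the hypotheses of the necessary condition

Hypotheses 1 and 2 served only to verify (A2). The same proof therefore gives [11, Theorem 4.3]. There the remainders are $o(\|x\|^2)$, and the Lipschitz condition imposed on $\varphi_i^2$ makes it continuous near zero, hence everywhere by homogeneity. Taking $F$ affine and $S=0$ gives [11, Corollary 4.1].

For $h\in H\setminus\{0\}$ we used neither hypothesis 3 nor hypothesis 4. For $h=0$, hypothesis 3 cannot simply be deleted.

**Example 5.1** Let $X=\ell^2$, $x_0=0$, $v=(1/n)_{n\ge1}$ and

$$C=\{x:|x_n|\le2^{-n}\text{ for all }n\ge1\}.$$

Let $F=\Lambda$ be the orthogonal projection onto $Y=v^\perp$, and put $f_i=\varphi_i^1=\langle v,\cdot\rangle$, $\varphi_i^2=0$, $S=0$.

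No nonzero multiple of $v$ lies in $C$, so $0$ is the only feasible point. The cone generated by $C$ contains all finitely supported sequences, so $T_C(0)=X$ and $N_C(0)=\{0\}$. Thus all assumptions of Theorem 4.2 hold except hypothesis 3. Evaluating the multiplier equation at $v$ would give $\|v\|^2=0$. Hence $\mathcal M=\emptyset$ and $E(0)=-\infty$.

In this example $C$ is compact and so has empty interior, although $T_C(0)=X$. Thus the implication $\operatorname{int}T_C(x_0)\ne\emptyset\Rightarrow\operatorname{int}C\ne\emptyset$, stated in [11] after the proof of Theorem 4.2, can fail in infinite dimensions. The proof above does not use it and covers the case $\operatorname{int}C=\emptyset$, in which $H=\{0\}$.
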